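# TRAINED FOURIER NETWORKS ARE NEAREST LATTICE POINT CLASSIFIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Networks with a sine activation and large initial weights have been proposed for out-of-distribution detection, on the grounds that they are confident only near their training points. The supporting theory keeps the frequencies frozen. We show that training the frequencies changes the answer, even when they hardly move: the training set is replaced by the lattice of its integer affine combinations. For well-conditioned high-dimensional inputs we prove that gradient flow makes an ensemble of finite networks confident at every lattice point, such as $x_1-x_2+x_3$. Between the lattice points we prove an uncertainty guarantee that is uniform in the optimizer and the training time. For almost every training set of any size, we show that a converged infinitely wide network does not decay at infinity.

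## 1 INTRODUCTION

A classifier should be uncertain about inputs that are unlike its training data. The usual method is to average independently trained networks (Lakshminarayanan et al., 2017). With ReLU activations this starts at a disadvantage, because each network typically grows more confident as the input moves away (Hein et al., 2019).

The paper *Fourier Networks for Uncertainty Estimates and Out-of-Distribution Detection*, cited here as [FN], proposes a sine activation and a large initialization instead. It supports this with two propositions for infinitely wide networks with frozen frequencies. One training point produces a Gaussian bump (Proposition 1), and any finite training set produces a normalized output that tends to 0 at infinity (Proposition 2). In experiments, large frequencies changed little when trained. This suggests that freezing them is harmless, and that trained networks behave like nearest neighbor classifiers. Further related work is in appendix A.

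We analyze the networks with all weights trained and obtain three results:

- Training creates "ghosts": points arbitrarily far from the data at which every successful run has the same hidden activations as at a training point. They can be written down without access to the network (section 2).
- Between the ghosts the ensemble is provably uncertain, at finite width and however long it is trained (section 3).
- For almost every training set, the conclusion of Proposition 2 of [FN] fails once the frequencies are trained to convergence (section 4).

**Notation.** We have distinct inputs $x_1,\dots,x_n\in\mathbb R^d$, $n\ge2$, with labels $y_k=\pm1$. They may be the outputs of a frozen feature extractor. Put $\tilde x=(x,1)$ and $v_j=(w_j,b_j)$. The network and its loss are
$$f(x)=\alpha\sum_{j=1}^Nu_j\sin\theta_j(x),\qquad \theta_j(x)=v_j\cdot\tilde x,\qquad L=\sum_k\ell(q_k),$$
where $\alpha>0$ is fixed, $q_k=y_kf(x_k)$ and $\ell(q)=\log(1+e^{-q})$. We call $\theta_{jk}=\theta_j(x_k)$ the *phases*. Gradient flow is $\dot v=-\nabla_vL$, $\dot u=-\eta\nabla_uL$ with $\eta>0$. Equal learning rates correspond to $\eta=1$. There is no weight decay.

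The initial weights are independent: $w_j\sim\mathcal N(0,\sigma^2I)$, $b_j$ is uniform on $[0,2\pi)$, and $u_j$ has any law $\nu$ without an atom at 0. The ensemble predicts $P(x)=\mathbb E\,[1/(1+e^{-f(x)})]$, averaged over training runs.

## 2 PROBLEM: "GHOSTS" OF THE TRAINING POINTS

Consider the points $0,1\in\mathbb R$ with labels $+1,-1$. A neuron with $u_j>0$ is most useful when $b_j\equiv\pi/2$ and $w_j$ is an odd multiple of $\pi$. Such a frequency lies within $\pi$ of the initial one, which is a negligible relative change for large $\sigma$. But if all neurons make this change, every network has period 2, and all networks agree at every integer.

In general, define the *lattice of the training set* and its group of translations by
$$\Lambda=\Big\{\sum_km_kx_k:\ m\in\mathbb Z^n,\ \sum_km_k=1\Big\},\qquad\Lambda_0=\Lambda-x_1 .$$
In this section the inputs are affinely independent, which is the generic case for $n\le d+1$. Each $z=\sum m_kx_k\in\Lambda$ then has a well-defined label $y(z)=\prod_ky_k^{m_k}$. The Gram matrix $\Gamma=(\tilde x_k\cdot\tilde x_l)$ has extreme eigenvalues $0<\Gamma_{\min}\le\Gamma_{\max}$. By a large initialization we mean
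$$\sigma^2\,\Gamma_{\min}\ge2\log(4n).\tag{1}$$

**Theorem 1**: Fix $n,N,\alpha,\nu$, $K\ge1$ and $\delta\in(0,1)$. There is a constant $C$ such that the following holds whenever (1) holds, $\Gamma_{\max}\le K\Gamma_{\min}$ and $\Gamma_{\min}\ge C\eta$. For any labels, with probability at least $1-\delta$:

1. $L\to0$, and $|u_i/u_j|\to1$ for all $i,j$.
2. Each $v_j$ converges, and $|v_j(\infty)-v_j(0)|\le C/\sqrt{\Gamma_{\min}}$.
3. $f/(\alpha|u|_1)$ converges pointwise to a function $g$ with
$$g(z+h)=y(z)\cdot\frac1N\sum_j\cos\big(w_j(\infty)\cdot h\big)\qquad\text{for all }z\in\Lambda,\ h\in\mathbb R^d.\tag{2}$$

For nearly orthogonal inputs the hypotheses can be replaced by explicit ones. Let $\alpha=1/N$, $|u_j(0)|=1$ and $\Gamma=\gamma(I+E)$, where $\gamma\ge96\eta n\log(2nN/\delta)$ and the absolute row sums of $E$ are at most $\delta/(24nN)$. Then 1–3 hold with probability at least $1-\delta$, for every $\sigma$, with $C=\pi\sqrt n$. ∎

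The proof is in appendix B. Any affinely independent training set satisfies $\Gamma_{\min}\ge C\eta$ if the output layer learns slowly enough. With equal learning rates, high dimension has the same effect. For example, random points of $\{\pm1\}^d$ satisfy the explicit conditions with high probability once $d$ exceeds a polynomial in $n,N,1/\delta$.

By item 2 and Hoeffding's inequality, for each $h$ we have with probability at least $1-2\delta$
$$\big|g(z+h)-y(z)e^{-\sigma^2|h|^2/2}\big|\le\sqrt{2\log(2/\delta)/N}+C|h|/\sqrt{\Gamma_{\min}}\qquad\text{for all }z\in\Lambda .$$
So the Gaussian bump of [FN] appears at every lattice point. The proof also shows that the limiting hidden activations at $z$ equal those at the training points with label $y(z)$. No detector that reads only the logits or the sine layer of the limit can tell them apart.

The mechanism is that all phases converge to $\pm\pi/2$ modulo $2\pi$. Appendix P of [FN] observes such a concentration experimentally.

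## 3 GUARANTEE: UNCERTAINTY BETWEEN THE GHOSTS

The gradient depends on the hidden weights only through the phases modulo $2\pi$. Training therefore never learns how many full periods a neuron completes between two training points. These integers keep their initial randomness forever, and they randomize the output away from $\Lambda$.

Call a training procedure *phase based* if the final $u$ and the displacements $v_j-v_j(0)$ are measurable functions of $u(0)$, the initial phases modulo $2\pi$, and independent random bits. This includes gradient flow, SGD, momentum and Adam, with any loss on the training logits, any step sizes and any duration. It excludes weight decay on the hidden layer.

Let $\Pi$ be an orthogonal projection such that $\Pi\Lambda_0$ is discrete. For affinely independent inputs we take $\Pi=I$. For $m=1,2$ put
$$\varepsilon_m(x)^2=\sum_{h\in\Pi\Lambda_0}\exp\big(-\sigma^2|m\Pi(x-x_1)-h|^2\big).$$

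**Theorem 2**: For every phase based procedure, all $N,\sigma,x$ and all $s>0$,
$$\Pr\big(|f(x)|>\alpha(1+s)|u|_2\big)\le2e^{-s^2/2}+N\varepsilon_1(x),$$
$$\big|P(x)-\tfrac12\big|\le4\,\mathbb E\frac{|u|_\infty}{|u|_2}+2N\big(\varepsilon_1(x)+\varepsilon_2(x)\big),$$
where $u$ is the trained output layer and $0/0=0$. ∎

The proof is in appendix C. The coordinates removed by $\Pi$ may contain arbitrary background. Projecting onto pixels that are constant on the training set gives a rigorous form of the argument in section 4 of [FN], for any $n$.

Together, the two theorems identify where the ensemble is confident. Let $\Lambda'=x_1+\frac12\Lambda_0$ be the set of lattice points and their midpoints.

**Corollary 3**: Under the general hypotheses of Theorem 1, as $t\to\infty$:

- At every $z\in\Lambda$, the ensemble's probability for the label $y(z)$ has limit inferior at least $1-\delta$. Also $|g(z)|=1$ with probability at least $1-\delta$.
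- At every $x$, we have $|g(x)|\le(1+s)/\sqrt N$ except with probability $\delta+2e^{-s^2/2}+2Ne^{-\sigma^2\operatorname{dist}(x,\Lambda)^2/4}$.
- At every $x$, we have $\limsup|P(x)-\frac12|\le4/\sqrt N+4\delta+6Ne^{-\sigma^2\operatorname{dist}(x,\Lambda')^2/4}$. ∎

## 4 PROBLEM: NO DECAY FOR LARGE TRAINING SETS

For $n>d+1$ a neuron can generally no longer put all its phases at $\pm\pi/2$. At finite times the picture of [FN] still holds at infinity, without any idealization.

**Proposition 4**: If $\nu$ has a density, then for every training set, width and finite time of gradient flow, $P(x)\to\frac12$ as $|x|\to\infty$. ∎

This does not survive convergence. We first take infinitely many neurons, as in [FN]. They are indexed by a finite measure space $(J,\mu)$, with $u(0)\in L^2(\mu)$ and arbitrary measurable $v(0)$. With $e_k=1/(1+e^{q_k})$,
$$f(x)=\int u_j\sin\theta_j(x)\,d\mu,\qquad\dot u_j=\eta\sum_ke_ky_k\sin\theta_{jk},\qquad\dot v_j=u_j\sum_ke_ky_k\cos\theta_{jk}\,\tilde x_k.\tag{3}$$
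If $\mu$ is the law of the initialization, the network is deterministic and equals its own ensemble. Write $q=\min_kq_k$.

**Theorem 5**: Suppose that $L\to0$ under (3).

(a) For every training set,
$$\limsup_{t\to\infty}\ \max_{l\ne k,\ l\ne m}\frac{|f(x_k-x_l+x_m)|}{q}\ \ge\ \frac1{2n}.$$

(b) Suppose also that almost every $v_j$ converges, and that the coordinates of the inputs are algebraically independent over $\mathbb Q$. Then $f/q$ converges pointwise to a function $g$ with $y_kg(x_k)\ge1$. For every $\epsilon>0$ there are arbitrarily long vectors $h$ with
$$\sup_x|g(x+h)-g(x)|\le\epsilon.\qquad∎$$

The bound in (a) does not depend on $\sigma$. For generic inputs, a sum of Gaussian bumps at the training points would give a ratio that tends to 0 as $\sigma\to\infty$. Algebraic independence holds for almost every training set, and Proposition 2 of [FN] also assumes convergence. So (b) reverses that proposition: approximate copies of the whole classifier appear arbitrarily far away.

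For finite ensembles there is a further difficulty, since different runs could place their copies in different places. Appendix D associates to a converged run a set of active neurons and a set $S$ of support vectors. Call the limit *nondegenerate* if the vectors $(\cos\theta_{jk})_{k\in S}$ of the active neurons are linearly independent.

**Theorem 6**: For almost every choice of inputs there is a countable set $\Omega\subset\mathbb R^d$ that contains the active frequencies of every nondegenerate limit, for all finite widths and initializations.

Consequently, suppose that with probability greater than $1-\delta$ a run has $L\to0$ and converges to a nondegenerate limit. Then there are arbitrarily long $h$ such that, for all $k$, the ensemble's probability for the label $y_k$ at $x_k+h$ has limit inferior at least $1-\delta$. ∎

The proofs are in appendices D and E. They use a transcendence theorem of Ax to show that stationary frequencies cannot form a continuum.

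## 5 CONCLUSION

We asked whether trained Fourier networks inherit the out-of-distribution behavior of nearest neighbor methods.

- **Away from a discrete lattice they do.** A large initialization stores randomness that training cannot remove.
- **On the lattice they do not.** In the setting of Theorem 1, sums and differences of training points become indistinguishable from training points. Increasing $\sigma$ narrows the bumps but does not lower them.
- **The order of limits matters.** Confidence vanishes at infinity at each finite time, but returns when training converges.

The results concern one trained hidden layer and two classes, and say nothing about test accuracy. Three hypotheses remain that we have not been able to remove: $\Gamma_{\min}\ge C\eta$ in Theorem 1, convergence in Theorems 5(b) and 6, and nondegeneracy in Theorem 6. We also give no bound on the length of the shortest $h$ in the last two theorems.

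## A MORE RELATED WORKS

Random Fourier features go back to Rahimi & Recht (2007), and Liu et al. (2020) use frozen ones for distance-aware uncertainty. Meronen et al. (2021) show that periodic activations give Bayesian networks stationary priors. Meinke & Hein (2020) obtain far-field guarantees by adding a density model. We know of no earlier uncertainty bound for a plain sine ensemble that holds at finite width, with trained frequencies, uniformly in time.

Maennel et al. (2018) find that gradient descent quantizes ReLU features at infinitesimal initialization. The quantization here occurs at large initialization as well. The equality of activations within a class is an instance of neural collapse (Papyan et al., 2020).

Several tools are borrowed. Averages of cosines over dual lattice vectors, as in (2), were used by Aharonov & Regev (2005) to test closeness to a lattice. The Fourier estimate in Theorem 2 is close to the smoothing argument of Micciancio & Regev (2007). The margin inequality in appendix D adapts Lyu & Li (2020). Using Ax's theorem to exclude curves of critical points was introduced for Gaussian mixtures by Wang in 2026; see Okuno (2026) and Améndola & Rodriguez (2026).

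## B PROOF OF THEOREM 1

**Lemma 1**: Under (1), $\sum_{h\in\Lambda_0}e^{-\sigma^2|x-h|^2/2}\le2$ for all $x$. The initial phases of a neuron have density at most 2 with respect to the uniform law on $(\mathbb R/2\pi\mathbb Z)^n$.

**Proof**: By Poisson summation in the span of $\Lambda_0$, the sum is largest at $x=0$. For $h=\sum m_kx_k$ with $\sum m_k=0$ we have $|h|^2=m^T\Gamma m\ge\Gamma_{\min}|m|^2$. So the sum is at most
$$\Big(1+2\sum_{i\ge1}(4n)^{-i}\Big)^n\le e^{4/7}<2.$$
Its terms at $x=0$ are exactly the nonzero Fourier coefficients of the law of the phases. ∎

Put $\varphi_{jk}=\theta_{jk}-y_k\pi/2$, so that $q_k=\alpha\sum_ju_j\cos\varphi_{jk}$. With $e_k=1/(1+e^{q_k})$, the flow becomes
$$\dot u_j=\eta\alpha\sum_ke_k\cos\varphi_{jk},\qquad\dot\varphi_j=-\alpha u_j\,\Gamma\,(e_k\sin\varphi_{jk})_k .\tag{4}$$
The substitution $(u_j,b_j)\mapsto(-u_j,b_j+\pi)$ preserves $f$ and commutes with the flow. Call a state *locked* if, after such substitutions and a choice of representatives modulo $2\pi$, every neuron satisfies
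$$u_j>0,\qquad V_j:=\varphi_j^T\Gamma^{-1}\varphi_j<1/\Gamma_{\max}.$$
This is an open condition, and it implies $|\varphi_j|<1$.

**Lemma 2**: Starting from a locked state, the flow stays locked, $\varphi\to0$, $u_j\to\infty$ and $u_i/u_j\to1$.

**Proof**: In a locked state $\dot u_j>0$ and
$$\dot V_j=-2\alpha u_j\sum_ke_k\varphi_{jk}\sin\varphi_{jk}\le0,$$
so the state stays locked. Put $V=\sum_jV_j$, $\rho=\sum_ke_k$ and $D_k=\sum_ju_j(1-\cos\varphi_{jk})$. Since $q_k=\alpha(|u|_1-D_k)$, the $e_k$ are ordered like the $D_k$. For $|\varphi|\le1$ we have $\varphi\sin\varphi\ge1-\cos\varphi\ge\varphi^2/3$. Chebyshev's sum inequality gives
$$\dot V\le-2\alpha\sum_ke_kD_k\le-\frac{2\alpha\rho}n\sum_kD_k\le-\frac{2\alpha\,\Gamma_{\min}\min_ju_j}{3n}\,\rho V .$$
If $\int\rho\,dt$ were finite, $u$ would be bounded and $\rho$ would be bounded below, a contradiction. Hence $V\to0$. Then $\dot u_j=\eta\alpha\rho\,(1+o(1))$ for all $j$, which gives the other claims. ∎

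Locking implies item 1 and the convergence of $v_j$, since $v_j$ moves only in the span of the $\tilde x_k$. In the limit, $\theta_{jk}\equiv y_k\pi/2$ modulo $2\pi$. For $z=\sum m_kx_k\in\Lambda$ this gives
$$\theta_j(z)\equiv\frac\pi2-\pi\sum_{k:\,y_k=-1}m_k\equiv y(z)\frac\pi2,$$
which proves (2). Moreover $|\Delta v_j|\le|\Delta\varphi_j|/\sqrt{\Gamma_{\min}}$. It remains to show that the flow locks after a bounded movement of the phases.

**General case.** Rescaling time replaces $(\Gamma,\eta)$ in (4) by $(\Gamma,\eta)/\Gamma_{\min}$. So we may assume that $\Gamma$ lies in the compact set $I\preceq\Gamma\preceq KI$ and that $\eta\le1/C$. By Lemma 1 it suffices to obtain failure probability at most $2^{-N}\delta$ for uniform initial phases.

First let $\eta=0$ and all $u_j>0$. Then (4) is the gradient flow of $L$ on a compact torus, for a constant metric. Since $\Gamma$ is invertible, the critical points are $\varphi\in\{0,\pi\}^{nN}$. The Hessian there is diagonal with entries $\alpha e_ku_j\cos\varphi_{jk}\ne0$. So all critical points are nondegenerate, and $\varphi=0$ is the only local minimum. Every trajectory converges to a critical point, and the stable manifolds of the other critical points have measure zero. Thus almost every trajectory converges to 0.

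Hence for each $\Gamma_0$ there is a $T$ such that the event "$|u(0)|_\infty<T$ and the state at time $T$ is locked" has probability greater than $1-2^{-N}\delta$ at $(\Gamma,\eta)=(\Gamma_0,0)$. By continuous dependence on parameters and Fatou's lemma, the same holds in a neighborhood of $(\Gamma_0,0)$. Finitely many such neighborhoods cover all $(\Gamma,\eta)$ with $\eta\le1/C$, if $C$ is large. Until time $T$ the phases have bounded speed, and afterwards the net movement of $\varphi_j$ is less than 1. Enlarging $C$ gives item 2.

**Explicit case.** Let $\kappa=\delta/(nN)\le\frac12$ and take $u_j(0)=1$. Each initial phase is uniform, so with probability at least $1-\delta$ all $|\varphi_{jk}(0)|\le\pi-\kappa$. Rescale time by $\alpha\gamma$.

While all $u_j\in[\frac12,\frac32]$, we have $e_k\ge\frac16$. For $|\varphi_{jk}|\in[\kappa,\pi-\kappa]$ we have $|\sin\varphi_{jk}|\ge\kappa/2$, and so
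$$\frac d{dt}|\varphi_{jk}|\le-u_j\Big(\frac{|\sin\varphi_{jk}|}6-\frac\kappa{24}\Big)\le-\frac{|\sin\varphi_{jk}|}{24}.$$
By time $T=48\log(2/\kappa)$, all $|\varphi_{jk}|\le\kappa$. Until then $u_j$ changes by at most $\eta nT/\gamma\le\frac12$, as required. The state is now locked, because $\Gamma_{\max}V_j\le\frac{49}{47}n\kappa^2<1$. The net movement of each phase is at most $\pi$. ∎

## C PROOFS OF THEOREM 2, COROLLARY 3 AND PROPOSITION 4

**Proof of Theorem 2**: Choose a basis $h_1,\dots,h_r$ of the lattice $\Pi\Lambda_0$, and put
$$\omega_j=(w_j(0)\cdot h_i\bmod2\pi)_{i\le r},\qquad\xi_j=w_j(0)\cdot\Pi(x-x_1).$$
Let $\mathcal F$ be generated by $u(0)$, the random bits, and, for all $j$, the variables $\omega_j$, $(I-\Pi)w_j(0)$ and $\theta_{j1}(0)\bmod2\pi$. The last variable is independent of $w_j(0)$, because $b_j(0)$ is uniform.

All initial phases modulo $2\pi$ are $\mathcal F$-measurable. Therefore so are the trained $u$ and the trained $\theta_j(x)-\xi_j$ modulo $2\pi$. Given $\mathcal F$ the $\xi_j$ are independent, and
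$$\chi_{jm}:=\mathbb E[e^{im\xi_j}\mid\mathcal F]=\mathbb E[e^{im\xi_j}\mid\omega_j].$$

Consider the complex measure $A\mapsto\mathbb E[e^{im\xi_j}1_{\omega_j\in A}]$ on the torus. Its Fourier coefficients are $\exp(-\sigma^2|m\Pi(x-x_1)-h|^2/2)$ for $h\in\Pi\Lambda_0$. By Parseval it has a density of $L^2$ norm $\varepsilon_m$ with respect to the uniform law. Its total variation is $\mathbb E|\chi_{jm}|$, which is therefore at most $\varepsilon_m$. So $Z_m=\sum_j|\chi_{jm}|$ satisfies $\mathbb EZ_m\le N\varepsilon_m$.

Now condition on $\mathcal F$. The variables $X_j=\sin\theta_j(x)\in[-1,1]$ are independent, with $|\mathbb EX_j|\le|\chi_{j1}|$ and $\mathbb EX_j^2\ge(1-|\chi_{j2}|)/2$. The mean of $Y=\sum u_jX_j$ is at most $|u|_2Z_1$ in absolute value. Hoeffding's inequality and $\Pr(Z_1>1)\le N\varepsilon_1$ give the first bound.

For the second bound we may assume $u\ne0$. If $Z_1,Z_2\le\frac14$, then $\operatorname{Var}X_j\ge\frac14$, so $Y$ has standard deviation $\varsigma\ge|u|_2/2$. The Berry–Esseen theorem bounds the Kolmogorov distance from $Y$ to the normal law with the same mean and variance by
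$$\varsigma^{-3}\sum_j\mathbb E|u_j(X_j-\mathbb EX_j)|^3\le2|u|_\infty/\varsigma\le4|u|_\infty/|u|_2 .$$
Centering this normal law costs at most $2Z_1/\sqrt{2\pi}\le Z_1$.

The function $1/(1+e^{-\alpha Y})$ has total variation 1, and has mean $\frac12$ under a centered normal law. So the conditional prediction is within $4|u|_\infty/|u|_2+Z_1$ of $\frac12$. If instead $\max(Z_1,Z_2)>\frac14$, the deviation is at most $\frac12\le2(Z_1+Z_2)$. Taking expectations finishes the proof. ∎

**Proof of Corollary 3**: Lemma 1 gives
$$\varepsilon_1^2\le2e^{-\sigma^2\operatorname{dist}(x,\Lambda)^2/2},\qquad\varepsilon_2^2\le2e^{-2\sigma^2\operatorname{dist}(x,\Lambda')^2}.$$
On the event of Theorem 1 we have $y(z)f(z)\to\infty$, $|u|_1/|u|_2\to\sqrt N$ and $|u|_\infty/|u|_2\to1/\sqrt N$. Apply Theorem 2 at time $t$, let $t\to\infty$, and use Fatou's lemma. ∎

**Proof of Proposition 4**: The time-$t$ flow is a diffeomorphism, so the trained weights have a density. For bounded $F$ and $m\in\mathbb Z^N\setminus\{0\}$, the Riemann–Lebesgue lemma gives $\mathbb E[F(u)e^{i\sum m_j\theta_j(x)}]\to0$ as $|x|\to\infty$. So the $\theta_j(x)$ become independent and uniform modulo $2\pi$, and independent of $u$. Hence $f(x)$ converges in law to a symmetric variable. ∎

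## D PROOF OF THEOREM 5

Rescaling $u$, $\mu$ and time reduces (3) to $\eta=1$. Finite networks are the special case where $\mu$ is a multiple of counting measure. Norms $\|\cdot\|$ are in $L^2(\mu)$, and we often drop the index $j$.

**The margin.** Put $\rho=\sum e_k$, $p_k=e_k/\rho$, $a_k=y_kp_k$ and $r=\|u\|$. In the time $\tau=\int\rho\,dt$,
$$u'=\sum_ka_k\sin\theta_k,\qquad v'=u\sum_ka_k\cos\theta_k\,\tilde x_k .$$
Since $q\to\infty$ and $|u_j'|\le1$, we have $r\to\infty$, $\tau\to\infty$ and $r=O(\tau)$. Once $q\ge0$ we have $p_k\le2e^{-(q_k-q)}$, so
$$\sum_kp_k(q_k-q)\le n.\tag{5}$$

Let $\Phi=\ell^{-1}(L)\le q$, which is eventually positive. The ratio $|\ell'|/\ell$ is increasing, so $\rho\ge|\ell'(\Phi)|$. Since $L'=-\rho(\|u'\|^2+\|v'\|^2)$, we get $\Phi'\ge\|u'\|^2+\|v'\|^2$. Also $rr'=\sum p_kq_k\ge\Phi$. Therefore
$$(\Phi/r)'\ge\big(\|u'-r'u/r\|^2+\|v'\|^2\big)/r.$$
It follows that eventually $q\ge c_0r$ and $r'\ge c_0$ for some $c_0>0$. Since $\Phi/r$ is bounded and $\int d\tau/r=\infty$, there is a sequence of times tending to infinity along which
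$$\|v'\|\to0,\qquad\|u'-r'u/r\|\to0,\qquad p\to\bar p.\tag{6}$$

**Proof of (a).** We work along (6). Let $G$ be the maximum of $|f(x_k-x_l+x_m)|$ in the statement. The addition formulas give, for every $x$,
$$\sum_{k,l}a_ka_l(x_k-x_l)f(x+x_k-x_l)=2\int\cos\theta(x)\Big(b'\sum_ka_kx_k\sin\theta_k-w'\sum_ka_k\sin\theta_k\Big)d\mu.\tag{7}$$
The terms containing $\sin\theta(x)$ cancel by antisymmetry in $k,l$. The right side tends to 0.

Suppose $\bar p$ is not a point mass. Put $\bar x=\sum\bar p_kx_k$ and $D=\sum\bar p_k|x_k-\bar x|>0$. Choose $m$ with $\bar p_m|x_m-\bar x|\ge D/n$, and take $x=x_m$ in (7). By (5), the terms with $l=m$ sum to
$$y_mq\,\big(\bar p_m(\bar x-x_m)+o(1)\big).$$
The remaining terms have total norm at most $G(2D+o(1))$. Hence $G/q\ge1/(2n)-o(1)$.

Suppose $\bar p$ is the point mass at $k$. Use the variables $\varphi$ of appendix B, with signs chosen so that $u\ge0$. By (6), $\|u\sin\varphi_k\|=o(r)$, and $\cos\varphi_k$ is within $o(1)$ in $L^2$ of the nonnegative function $r'u/r$. So $q_k=\|u\|_{L^1}-o(r)$.

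By (5), $q\ge q_k-O(1)$. Hence $\int u(1-\cos\varphi_l)\,d\mu=o(r)$ for every $l$. Since $1-\cos(A-B+C)$ is at most three times the sum of $1-\cos A$, $1-\cos B$ and $1-\cos C$, we obtain $G\ge\|u\|_{L^1}-o(r)\ge(1-o(1))q$. ∎

**The limit equations.** Now assume $v_j\to v_j^*$ almost everywhere. Put $s_k=y_k\sin\theta_k^*\in L^2(\mu)$. Let $u^*$ be the point of least norm in the convex hull $\mathcal C$ of the $s_k$, so that $\langle u^*,s_k\rangle\ge\|u^*\|^2$ for all $k$.

Let $U(\tau)=\int_0^\tau\sum p_ks_k$. Then $U/\tau\in\mathcal C$, and $(u-U)/\tau\to0$ almost everywhere and in $L^2$. Since $q_k=\langle u,s_k\rangle+o(r)$, inequality (5) gives
$$rr'\le q+n\le\langle u,u^*\rangle+o(r).$$
So $\limsup r/\tau\le\|u^*\|$, and uniqueness of the least-norm point gives $u/\tau\to u^*$ in $L^2$. This convergence also holds almost everywhere, because $\mathcal C$ is finite-dimensional. Since $r'\ge c_0$, we have $u^*\ne0$. Thus
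$$f/q\to g=\|u^*\|^{-2}\int u^*\sin\theta^*(\cdot)\,d\mu,\qquad y_kg(x_k)\ge1 .$$

Let $\lambda$ be a limit point of the probability vectors $2T^{-2}\int_0^T\tau p\,d\tau$, and let $S$ be its support. Integration by parts, using $U/\tau\to u^*$, gives the first equation below. Integrating the equation for $v_j'$, dividing by $T^2/2$ and using that $v_j$ is bounded gives the second:
$$u^*=\sum_k\lambda_ky_k\sin\theta_k^*,\qquad u^*\sum_k\lambda_ky_k\cos\theta_k^*\,\tilde x_k=0.\tag{8}$$
The first equation implies $y_kg(x_k)=1$ for $k\in S$. We call a neuron *active* if $u_j^*\ne0$.

We use two published results.

- **Ax (1971, Theorem 3).** Suppose analytic functions $\theta_1,\dots,\theta_m$ of one variable span, modulo constants, a $\mathbb Q$-space of dimension $D\ge1$. Then $\mathbb C(\theta_1,\dots,\theta_m,e^{i\theta_1},\dots,e^{i\theta_m})$ has transcendence degree at least $D+1$ over $\mathbb C$.
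- **Łojasiewicz (1965).** A real analytic set is a countable union of connected analytic submanifolds. In particular, a coordinate that is constant along all analytic arcs in an open subset of such a set takes only countably many values there.

**Lemma 3**: Let the input coordinates be algebraically independent over $\mathbb Q$, let $|S|\ge d+1$, and let $c_k\ne0$ for $k\in S$. Then only countably many $w$ occur in solutions $(w,b)$ of
$$\sum_{k\in S}c_k\cos(w\cdot x_k+b)\,\tilde x_k=0.$$

**Proof**: Suppose $w$ is not constant along an analytic arc $v(s)$ of solutions. Let $R$ be the space of $m\in\mathbb Q^S$ for which $\sum m_k\theta_k(s)$ is constant, and let $\kappa=\dim R$. The $\tilde x_k$ with $k\in S$ span $\mathbb R^{d+1}$, so $\kappa<|S|$.

Form the matrix with columns $\sum m_k\tilde x_k$, where $m$ runs through a basis of $R$. Its columns are orthogonal to $dv/ds$. Its first $d$ rows have algebraically independent entries, and its last row is rational. So its rank is $\min(\kappa,d)$ if the last row is zero, and $\min(\kappa,d+1)$ otherwise.

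If the rank were less than $\kappa$, the column space would contain $\mathbb R^d\times\{0\}$, and $w$ would be constant. Hence the rank is $\kappa$. The arc then lies in an affine space of dimension $d+1-\kappa$, which bounds the transcendence degree of the $\theta_k$.

The $\cos\theta_k$ satisfy $d+1$ independent linear equations, and $e^{i\theta_k}$ is algebraic over $\mathbb C(\cos\theta_k)$. So the exponentials have transcendence degree at most $|S|-d-1$. The total is at most $|S|-\kappa$, whereas Ax's theorem gives at least $|S|-\kappa+1$. ∎

**Proof of (b).** If $|S|\ge d+1$, then (8) and Lemma 3 show that
$$g(x)=\operatorname{Im}\sum_wA_we^{iw\cdot x},\qquad\sum_w|A_w|<\infty,$$
with countably many $w$. By Dirichlet's simultaneous approximation theorem, there are arbitrarily long $h$ that bring any finite set of the numbers $e^{iw\cdot h}$ arbitrarily close to 1. This proves the claim.

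If $|S|\le d$, the $\tilde x_k$ with $k\in S$ are independent. Then (8) gives $\cos\theta_{jk}^*=0$ for $k\in S$ and almost all active $j$. If $|S|=1$, this forces $|u^*|\in\{0,1\}$. In that case $\langle u^*,s_l\rangle\ge\|u^*\|^2=\|u^*\|_{L^1}$ gives $\cos\theta_{jl}^*=0$ for every $l$. So there are always indices $k\ne l$ with $w_j^*\cdot(x_k-x_l)\in\pi\mathbb Z$ for almost all active $j$. Thus $g$ has the exact period $2(x_k-x_l)$. ∎

## E PROOF OF THEOREM 6

Fix the labels, the set $S$ and the number of active neurons; there are countably many choices. After rescaling, (8) shows that the active part of a limit satisfies
$$u_j=\sum_{k\in S}c_k\sin\theta_{jk},\qquad\sum_{k\in S}c_k\cos\theta_{jk}\,\tilde x_k=0,\qquad\sum_ju_j\sin\theta_{jk}=y_k\quad(k\in S),\tag{9}$$
with all $u_j,c_k\ne0$. Let $\mathcal K$ be the analytic set of all solutions $(X,u,v,c)$ of (9), where the inputs $X$ also vary.

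**A conserved quantity.** Differentiate the third equation, multiply by $c_k$, sum over $k$, and use the first two equations. On every submanifold of $\mathcal K$ this gives
$$d\big(\tfrac12|u|^2\big)=-\sum_{k\in S}Q_k\cdot dx_k,\qquad Q_k=c_k\sum_ju_j\cos\theta_{jk}\,w_j.\tag{10}$$
Write $\mathcal K$ as a countable union of analytic manifolds. By Sard's theorem, almost every $X$ is a regular value of the projection from each of them. Near a point over such an $X$, equation (10) shows that $|u|^2$, and hence $Q$, is a function of $X$ alone on that manifold. So $Q$ takes countably many values on the fiber $\mathcal K_X$, and is constant along every arc in it. We fix such an $X$ in general position.

**The frequencies cannot move.** Take an analytic arc of nondegenerate points of $\mathcal K_X$ with all $u_j,c_k\ne0$. Let $F$ be the field of real meromorphic functions of the arc parameter that are algebraic over the field generated over $\mathbb R$ by all $\sin(w_j\cdot x_k)$ and $\cos(w_j\cdot x_k)$.

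The first equation of (9) and the last coordinate of the second give
$$u_j\cos b_j=\sum_kc_k\sin(w_j\cdot x_k),\qquad u_j\sin b_j=\sum_kc_k\cos(w_j\cdot x_k).$$
So these amplitudes form the least-norm solution of the third equation, which is linear in them with coefficients in $F$. They therefore lie in $F$, and so do $u_j$, $\cos\theta_{jk}$ and $\sin\theta_{jk}$.

The first two equations of (9) are now linear in $c$ over the infinite field $F$. They have a solution with no zero entry in an extension of $F$, so they have one in $F$. Replace $c$ by this solution on a subarc where it is analytic. We still have an arc in $\mathcal K_X$, so $Q$ is constant.

By nondegeneracy, the linear system
$$\sum_ju_j\cos\theta_{jk}\,w_j=Q_k/c_k\qquad(k\in S)$$
determines the $w_j$. Its coefficients lie in $F$, so $w_j\in F^d$.

Thus the functions $w_j\cdot x_k$ are algebraic over the field generated by the $e^{iw_j\cdot x_k}$. If they span a $\mathbb Q$-space of dimension $D$ modulo constants, that field has transcendence degree at most $D$. Ax's theorem forces $D=0$. Nondegeneracy and the second equation of (9) imply $|S|>d+1$, so the inputs span $\mathbb R^d$. Hence every $w_j$ is constant on the subarc, and by analyticity on the whole arc. This proves that $\Omega$ is countable.

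**The ensemble.** Choose a finite $\Omega_0\subset\Omega$ and $\beta>0$ such that the following event still has probability greater than $1-\delta$: the run has $L\to0$ and converges, its active frequencies lie in $\Omega_0$, and $y_k\sum_ju_j^*\sin\theta_{jk}^*\ge\beta|u^*|_1$ for all $k$.

There are arbitrarily long $h$ with $|e^{iw\cdot h}-1|<\beta$ for all $w\in\Omega_0$. On the event above, $y_kg(x_k+h)>0$, so $y_kf(x_k+h)\to\infty$. Fatou's lemma gives the claim. ∎

## REFERENCES

- [FN] *Fourier Networks for Uncertainty Estimates and Out-of-Distribution Detection.*
- D. Aharonov and O. Regev. Lattice problems in NP ∩ coNP. *J. ACM*, 2005.
- C. Améndola and J. I. Rodriguez. A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558, 2026.
- J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 1971.
- M. Hein, M. Andriushchenko and J. Bitterwolf. Why ReLU networks yield high-confidence predictions far away from the training data and how to mitigate the problem. *CVPR*, 2019.
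- B. Lakshminarayanan, A. Pritzel and C. Blundell. Simple and scalable predictive uncertainty estimation using deep ensembles. *NeurIPS*, 2017.
- J. Liu et al. Simple and principled uncertainty estimation with deterministic deep learning via distance awareness. *NeurIPS*, 2020.
- S. Łojasiewicz. *Ensembles semi-analytiques.* IHÉS, 1965.
- K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.
- H. Maennel, O. Bousquet and S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.
- A. Meinke and M. Hein. Towards neural networks that provably know when they don't know. *ICLR*, 2020.
- L. Meronen, M. Trapp and A. Solin. Periodic activation functions induce stationarity. *NeurIPS*, 2021.
- D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Computing*, 2007.
- A. Okuno. Unconditional finiteness of the number of critical points of Gaussian mixture densities. arXiv:2608.30334, 2026.
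- V. Papyan, X. Y. Han and D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 2020.
- A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.
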